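# Off-Center γ-ABC: Making the Nearest-Neighbor γ-Divergence Exact at Every Simulation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

γ-ABC compares observed and simulated data through a $k$-nearest-neighbor estimator of the γ-divergence, whose justification is asymptotic in the number $m$ of simulated points. We ask whether such a criterion can favor the true distribution at a finite $m$. With the usual balls it cannot, whatever function of the simulator is used to correct it. If the query point is instead placed at random inside its ball, then for $m\ge\max\{k,d+2\}$ in dimension $d$, a correction exists *if and only if its position is uniform*. The correction is explicit, and it gives a true divergence for every $m$ that tends to the γ-divergence. Averaged over batches of any size, it yields root-$n$ consistent estimation under heavy contamination by remote outliers. If the batch size grows, however slowly, it reproduces the density-based minimum γ-divergence estimator, in every dimension and without smoothness in the data. In contrast, the original method selects γ times the true variance in a high-dimensional Gaussian model.

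## 1 Introduction

Approximate Bayesian computation (ABC) permits inference for models that can be simulated but whose likelihood cannot be evaluated. Parameters are proposed from a prior and kept when their simulated data resemble the observations. What ABC learns therefore depends on how resemblance is measured. Discrepancies that use the full sample include the maximum mean discrepancy (MMD) [3] and a nearest-neighbor estimate of the Kullback–Leibler divergence [4].

Fujisawa et al. [1] introduced γ-ABC, whose discrepancy is a $k$-nearest-neighbor ($k$-NN) estimate of the γ-divergence [2]. It needs no bandwidth and is insensitive to remote outliers. However, its validity rests on letting the number $m$ of simulated points grow, and its authors name the curse of dimensionality as a limitation. Other $k$-NN estimators [5] share this difficulty. For fixed $k$, the standard bias bounds are at best of order $m^{-2/d}$ [6], and removing the bias by weighting requires smoothness that grows with $d$ [7].

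Parameter inference, though, does not need the value of the divergence. It needs a criterion that is smallest at the truth. This suggests a question: **can the nearest-neighbor criterion of γ-ABC be corrected so that the truth minimizes it exactly, for a finite $m$?**

Such exactness is known for other criteria. MMD, energy and Riesz scores have it [8, 9], and MMD gives root-$n$ consistent estimators [10], but these criteria are quadratic and do not target the γ-divergence. Fair ensemble scores [11] and black-box proper losses [12] have it as well, mainly for discrete or scalar outcomes. Smoothing both data and model [14] removes smoothing bias, at the price of a bandwidth. We know of no earlier construction or characterization for $k$-NN distances beyond the one-point case of the Riesz score.

In this paper, we show that the obstruction is the *centering* of the ball. Table 1 places the resulting method among existing ones.

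**Table 1.** Previous work and this work.

| Criterion | Uses samples only | Exact at finite $m$ | Targets the γ-divergence |
|---|:-:|:-:|:-:|
| Density-based γ-divergence [2, 15] | – | not applicable | ✓ |
| MMD, energy and Riesz scores [3, 8, 9] | ✓ | ✓ | – |
| Centered $k$-NN estimator [1] | ✓ | – | ✓ |
| **Off-center $k$-NN estimator** | ✓ | ✓ | ✓ |

We make four contributions.

- We prove that centered balls admit no correction, and that the uniform law is the only offset law that does (Section 3.1).
- We construct an exact and robust $k$-NN divergence (Sections 3.2 and 3.3).
- We show that it recovers the γ-divergence and the minimum γ-divergence estimator, with no rate condition on $m$ (Section 4).
- We quantify the failure of centering in a Gaussian model (Section 5).

Section 2 gives the background, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

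Throughout, $k\ge1$ is an integer, $0<\gamma<k$, and $s=d\gamma$. We write $\mathcal B(z,r)$ for a closed Euclidean ball, $\mathbb U$ for the open unit ball, and $\bar c$ for its volume. Measures are identified with their densities when these exist.

### 2.1 ABC with the γ-divergence Estimator

The γ-divergence between densities $p$ and $q$ on $\mathbb R^d$ is
$$D_\gamma(p\|q)=\frac1{\gamma(1+\gamma)}\log\frac{\left(\int p^{1+\gamma}\right)\left(\int q^{1+\gamma}\right)^\gamma}{\left(\int pq^\gamma\right)^{1+\gamma}}.$$
Let $X^n$ be observed data and $Y^m$ simulated data. The estimator $\widehat D_\gamma(X^n\|Y^m)$ of [1] replaces $\int p^{1+\gamma}$, $\int q^{1+\gamma}$ and $\int pq^\gamma$ by
$$\frac1n\sum_i\{(n-1)\rho_i^d\}^{-\gamma},\qquad \frac1m\sum_j\{(m-1)\bar\rho_j^d\}^{-\gamma},\qquad \frac1n\sum_i\{m\nu_i^d\}^{-\gamma}.\tag{1}$$
Here $\rho_i$ and $\bar\rho_j$ are the $k$-NN distances within $X^n$ and within $Y^m$, and $\nu_i$ is the $k$-NN distance from $X_i$ to $Y^m$. Rejection ABC draws $\theta$ from the prior, draws $Y^m$ from $p_\theta$, and accepts if $\widehat D_\gamma<\epsilon$.

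The *population criterion* replaces each average in (1) by its expectation. It is what remains when sampling noise is averaged out at fixed $m$. Only the third average, the *cross term*, involves both samples.

### 2.2 Model of Data Contamination

As in [1], observations follow $P=(1-\eta)G+\eta H$, where $G$ is the clean distribution, $H$ generates outliers, and $\eta<1$ need not be small.

We use the scaled model $cp_\theta$ of Kanamori and Fujisawa [15]; a Bayesian version appears in [16]. Minimizing the density power loss [17] over $c$ produces the γ-criterion:
$$\inf_{c>0}\left\{\frac{\gamma c^{1+\gamma}}{1+\gamma}\int q^{1+\gamma}-c^\gamma\int q^\gamma dP\right\}=-\frac1{1+\gamma}\,\frac{(\int q^\gamma dP)^{1+\gamma}}{(\int q^{1+\gamma})^\gamma}.\tag{2}$$
Those methods evaluate the model density. Ours uses simulations only.

## 3 Off-Center γ-ABC and Its Exactness

### 3.1 Off-Center Neighbors and Their Necessity

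For $w\in\mathbb U$, the balls $\mathcal B(x+rw,r)$ contain $x$, increase with $r$, and have disjoint boundaries.

**Definition 1 (Off-center distance).** For a finite sample $Y$, let $\nu(x,w;Y)$ be the infimum of the $r>0$ for which $\mathcal B(x+rw,r)$ contains at least $k$ sample points. It is $\infty$ if $Y$ has fewer than $k$ points.

The usual $k$-NN distance is the case $w=0$. In general, $\nu$ is the $k$-th smallest of the numbers $g_w(Y_j-x)$, where $g_w(0)=0$ and
$$g_w(z)=\frac{\|z\|^2}{\langle z,w\rangle+\sqrt{\langle z,w\rangle^2+(1-\|w\|^2)\|z\|^2}}.$$

Let $\omega$ be a probability law on $\mathbb U$, and let $\mathcal P_c$ be the set of continuous, compactly supported probability densities. Up to a constant, the expected cross term is
$$A(p,q)=\mathbb E\,\nu(X,W;Y^m)^{-s},$$
where $X\sim p$, $W\sim\omega$ and $Y_1,\dots,Y_m\sim q$ are independent.

**Definition 2 (Correctability and cycles).** The law $\omega$ is *correctable at $m$* if some $F:(0,\infty)\times\mathcal P_c\to\mathbb R$, strictly decreasing in its first argument, satisfies
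$$F(A(p,p),p)\le F(A(p,q),q)\qquad\text{for all }p,q\in\mathcal P_c.$$
A *cycle* is a list $q_1,\dots,q_J,q_{J+1}=q_1$ in $\mathcal P_c$ such that $A(q_{j+1},q_j)>A(q_j,q_j)$ for all $j$.

No continuity or computability is required of $F$. Up to terms free of $q$, the population criterion of [1] has the form $F(A(p,q),q)$ with $\omega=\delta_0$.

**Theorem 1 (Characterization).** *For $m\ge\max\{k,d+2\}$, the following are equivalent:*

*(a) $\omega$ is uniform on $\mathbb U$;*

*(b) $\omega$ is correctable at $m$;*

*(c) there is no cycle.*

*Moreover, for every $m\ge\max\{k,2\}$, the centered law $\delta_0$ has a cycle and is not correctable.*

The proof is in Appendix B. In particular, no modification of the second average in (1) can make the original criterion exact. The only centered case not covered, $m=k=1$, is the Riesz score, which is exact [9].

The passage from the absence of cycles to an integrability condition is borrowed from revealed preference theory [18]. The rest of the necessity proof is geometric.

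### 3.2 Exact Divergence Estimator

From now on, each point receives an independent uniform offset $W$. Put
$$\widehat S(x;Y)=\kappa\,\{m\bar c\,\nu(x,W;Y)^d\}^{-\gamma},\qquad\kappa=\Gamma(k)/\Gamma(k-\gamma).$$
Given a distribution $Q$ and $c>0$, set $\mu=cQ$. Draw $N\sim\mathrm{Poisson}(cm)$ and then $Y_1,\dots,Y_N$ independently from $Q$. Our discrepancy is
$$\widehat L=\frac1m\sum_{j=1}^N\left\{\widehat S(Y_j;Y_{-j})-\widehat S(Y_j;Y_{<j})\right\}-\frac1n\sum_{i=1}^n\widehat S(X_i;Y).\tag{3}$$
Here $Y_{-j}$ omits $Y_j$, and $Y_{<j}=(Y_1,\dots,Y_{j-1})$. The two terms for $Y_j$ share one offset. The subtracted term looks only at earlier points, as in the on-line nearest-neighbor graph [19]. Evaluating (3) takes $n+2N$ neighbor searches.

Let $S_{m,\mu}(x)=\mathbb E\widehat S(x;Y)$, and call $\mu$ *admissible* if $\int S_{m,\mu}d\mu<\infty$. This property does not depend on $m$ or $c$. It holds for all densities in $L^{1+\gamma}$. It also holds for singular measures with $\mu(\mathcal B(z,r))\le Cr^{d'}$ and $kd'>s$.

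Let $\Psi_m(\mu)$ be the expectation of the first term of (3). The expectation of (3) under $X_i\sim P$ is
$$L_m(P,\mu)=\Psi_m(\mu)-\int S_{m,\mu}\,dP.$$
We use the same formula when $P$ is any finite measure.

**Theorem 2 (Exactness).** *Let $m>0$.*

*(i) For admissible finite measures $P$ and $\mu$,*
$$\Delta_m(P,\mu):=L_m(P,\mu)-L_m(P,P)\ge0,$$
*with equality if and only if $\mu=P$.*

*(ii) For admissible probability measures $P$ and $Q$, both terms of the ratio in*
$$D_{\gamma,m}(P\|Q):=\frac1{\gamma(1+\gamma)}\log\frac{L_m(P,P)}{\inf_{c>0}L_m(P,cQ)}$$
*are negative. Furthermore, $D_{\gamma,m}(P\|Q)\ge0$, with equality if and only if $P=Q$.*

The proof is in Appendix C. It shows that, averaged over the offsets, (3) is an integral of proper losses for the masses of balls. Integrating proper losses over events is a classical device [11, 13], and Poisson sample sizes were used in [12]. The uniform offset is what turns a nearest-neighbor distance into such an integral.

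### 3.3 Robustness against Outliers

**Corollary 1 (Heavy contamination).** *Let $G$ and $\mu$ have bounded densities, and let $P=(1-\eta)G+\eta H$ with $H$ arbitrary. Then $0\le S_{m,\mu}\le\|\mu\|_\infty^\gamma$, and $S_{m,\mu}(x)\to0$ as $\|x\|\to\infty$. If $L_m(P,\mu)\le L_m(P,(1-\eta)G)$, then*
$$\Delta_m((1-\eta)G,\mu)\le\eta\int S_{m,\mu}\,dH.$$

Thus outliers enter only through a bounded function that vanishes at infinity. This holds for every $m$ and every $\eta<1$.

## 4 Asymptotic Analysis on ABC

### 4.1 Convergence to the γ-divergence

**Theorem 3.** *For all probability densities $p,q\in L^{1+\gamma}(\mathbb R^d)$, we have $D_{\gamma,m}(p\|q)\to D_\gamma(p\|q)$ in $[0,\infty]$ as $m\to\infty$.*

The proof is in Appendix C. The next result shows that the speed of this convergence does not matter for inference.

### 4.2 Asymptotic Property of the Accepted Parameters

Write $\xi=(\theta,c)$ and $\mu_\xi=cp_\theta$.

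> **Algorithm 1 (Off-center γ-ABC).**
> 1. Draw $\xi_1,\dots,\xi_T$ independently from the prior.
> 2. For each $\xi_t$, form $2\lceil8\log T\rceil+1$ averages, each of $R$ evaluations of (3) with fresh simulations and offsets. Let $\widetilde L_t$ be their median.
> 3. Accept $\xi_t$ if $\widetilde L_t\le\min_u\widetilde L_u+\epsilon$.

**Assumption 1 (Model).** The set $\Theta\subset\mathbb R^\ell$ is compact and convex, $\theta^*$ is interior, and the model is identifiable. For $\theta$ in a neighborhood of $\Theta$, the densities have a common positivity set $\mathcal M$, are $C^3$ in $\theta$, and satisfy
$$p_\theta(x)\le C(1+\|x\|)^{-\tau},\qquad|\partial_\theta^\alpha p_\theta(x)|\le Cp_\theta(x)^{1-a}\quad(|\alpha|\le3),$$
where $\tau>0$, $0\le a<\gamma/3$ and $\tau(1-a)>d$. The first partial derivatives of $p_\theta$ at $\theta^*$ are linearly independent in $L^1$.

Regular Gaussian and Student families satisfy this assumption. Not even continuity in $x$ is required.

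**Assumption 2 (Data and prior).** The observations are i.i.d. from $(1-\eta)p_{\theta^*}+\eta H_n$, with $\eta\in[0,1)$ fixed and
$$h_n:=\eta\int(1+\|x\|)^{-d(\gamma-3a)}dH_n(x)\to0.$$
The prior is supported on $\Xi=\Theta\times[c_0,c_1]$, where $0<c_0<1-\eta<c_1$. Its density is bounded away from zero near $\xi^*=(\theta^*,1-\eta)$.

Let $\widehat\theta_\gamma$ be the estimator of [2], which requires the model density. It maximizes $\{n^{-1}\sum_ip_\theta(X_i)^\gamma\}^{1+\gamma}/(\int p_\theta^{1+\gamma})^\gamma$ over $\Theta$.

**Theorem 4 (Equivalence with the density-based estimator).** *Suppose that Assumptions 1 and 2 hold and $k>2\gamma$. Let $m=m_n$ be any sequence of positive integers, and suppose that*
$$\delta_n:=h_n+\epsilon^{1/2}+R^{-1/4}+T^{-1/(\ell+1)}\to0.$$
*Then*
$$\max_{t\text{ accepted}}\|\xi_t-\xi^*\|=O_P(n^{-1/2}+\delta_n).$$
*If, in addition, $m_n\to\infty$ and $\delta_n=o(n^{-1/2})$, then*
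$$\max_{t\text{ accepted}}\sqrt n\,\|\theta_t-\widehat\theta_\gamma\|\to0\quad\text{in probability}.$$

The proof is in Appendix D. The error $\delta_n$ contains no term in $m$. It suffices to use $n^{(\ell+1)/2+o(1)}$ proposals and $n^{2+o(1)}$ simulated points per proposal, and neither exponent involves $d$.

## 5 Gaussian Benchmark

We compare the two methods analytically on $p_\sigma=\mathcal N(0,\sigma^2I_d)$, with clean data from $p_1$. The proofs are in Appendix E.

### 5.1 Fixed Dimension

**Proposition 1.** *Let $d\ge3$. There is $b_0>0$ such that, for all large $m$, the population criterion of [1] has no stationary point with $|\sigma-1|\le b_0m^{-2/d}$.*

Hence, as $m\to\infty$, its bias can be $o(n^{-1/2})$ only if $m/n^{d/4}\to\infty$, however many batches are averaged.

### 5.2 High Dimension

**Proposition 2.** *Let $d\to\infty$ with $n,m>k$ and $\log(n+m)=o(d)$. For each $\sigma>0$, uniformly in $\gamma$,*
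$$\frac1d\widehat D_\gamma(X^n\|Y^m)=f_\gamma(\sigma)+o_P(1),\qquad f_\gamma(\sigma)=\frac12\log\frac{1+\sigma^2}2-\frac{\gamma}{1+\gamma}\log\sigma.$$
*The unique minimizer of $f_\gamma$ satisfies $\sigma^2=\gamma$.*

*Fix $\gamma$, a number $e>\min f_\gamma$, and a prior with positive density on $(0,\infty)$. The γ-ABC posterior with tolerance $de$ converges in total variation, in probability, to the prior conditioned on $\{f_\gamma<e\}$.*

Tightening the tolerance therefore leads γ-ABC to γ times the true variance. The experiments of [1] use values of γ between 0.1 and 0.9. If $\gamma=1/d$, every fixed $\sigma<1$ is preferred to the truth with probability tending to one. The off-center discrepancy behaves differently.

**Proposition 3.** *Let $d\ge3$, $k=1$, $\gamma=1/d$ and $c=1$. Fix $m$ and $\sigma\ne1$. Average $R$ evaluations of (3) for each of $p_\sigma$ and $p_1$. The probability that $p_\sigma$ obtains the smaller average is at most $C(1/n+1/R)$, where $C$ depends only on $m$ and $\sigma$.*

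## 6 Conclusion and Discussion

The cross term of γ-ABC cannot be turned into an exact criterion as long as its balls are centered. A uniform offset makes this possible, and for $m\ge\max\{k,d+2\}$ no other offset law does. The resulting method remains insensitive to remote outliers and attains the first-order behavior of the density-based estimator.

Exactness removes bias but does not control variance, and the constants in Theorem 4 may grow with $d$. That theorem concerns point estimation, not the calibration of credible sets, and its simulation budget is not optimized. We report no numerical experiments. Finally, Theorem 1 leaves open which noncentered laws are correctable when $m<d+2$.

## Appendix A. Representation by Balls

Identify a ball with its center and radius $(z,r)$. Write $h(B)=\int_Bh$, and let $N_Y(B)$ count the points of $Y$ in $B$. Let $\Lambda_x$ be the image of $\omega(dw)\,sr^{-s-1}dr$ under $(w,r)\mapsto\mathcal B(x+rw,r)$. Since $\nu^{-s}=\int_0^\infty\mathbf 1\{\nu\le r\}sr^{-s-1}dr$,
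$$\mathbb E_W\,\nu(x,W;Y)^{-s}=\int\mathbf 1\{N_Y(B)\ge k\}\,\Lambda_x(dB).\tag{4}$$
For uniform $\omega$, the substitution $z=x+rw$ gives
$$\Lambda_x(dB)=\mathbf 1\{x\in B\}\,\Lambda(dB),\qquad\Lambda(dz,dr)=\frac s{\bar c}\,r^{-d-s-1}dz\,dr.\tag{5}$$

Let $\psi$ be continuous and strictly increasing on $[0,1]$ or $[0,\infty)$, with $\psi(0)=0$. Define
$$\phi(u)=\int_0^u\psi,\qquad\chi(u)=u\psi(u)-\phi(u),\qquad\beta(u,v)=\int_v^u\{\psi(t)-\psi(v)\}\,dt.$$

**Lemma 1.** *Let $P,\mu$ be finite measures with masses in the domain of $\psi$. Suppose that $P(B)\psi(P(B))$ and $\mu(B)\psi(\mu(B))$ are $\Lambda$-integrable. Then*
$$\int\phi(P(B))\,d\Lambda+\int\chi(\mu(B))\,d\Lambda-\int P(B)\psi(\mu(B))\,d\Lambda=\int\beta(P(B),\mu(B))\,d\Lambda.$$
*All four integrals are finite. The right side is nonnegative and vanishes exactly when $P=\mu$.*

*Proof.* We have $\phi(u)+\chi(v)-u\psi(v)=\beta(u,v)\ge0$, with equality exactly when $u=v$. Also, $\phi(u)$ and $\chi(u)$ lie in $[0,u\psi(u)]$. These facts give finiteness and the identity.

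If the right side vanishes, then $P(B)=\mu(B)$ for almost every ball. For almost every $r$, the convolutions of $P$ and $\mu$ with the uniform law on $\mathcal B(0,r)$ then agree. Letting $r\to0$ gives $P=\mu$. ∎

## Appendix B. Proof of Theorem 1

In this appendix, $\psi(u)=\Pr\{\mathrm{Bin}(m,u)\ge k\}$, so that
$$\psi'(u)=m\binom{m-1}{k-1}u^{k-1}(1-u)^{m-k}\in[0,m].$$
By (4), $A(p,q)=\int\widetilde S_q\,p$, where $\widetilde S_q(x)=\int\psi(q(B))\Lambda_x(dB)$.

For bounded integrable $h$, we have $|h(B)|\le C\min\{r^d,1\}$. The polynomial $\psi$ is divisible by $u^k$, and $0<s<dk$. Hence $\widetilde S_q$ is bounded. On any finite-dimensional affine family of such densities $q$, it is a polynomial in the coordinates whose coefficients are bounded functions of $x$.

**(a) implies (b).** By (5), $A(p,q)=\int p(B)\psi(q(B))\,d\Lambda$. By Lemma 1, $F(v,q)=\int\chi(q(B))\,d\Lambda-v$ works.

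**(b) implies (c), for every $m\ge k$.** Along a cycle,
$$F(A(q_{j+1},q_{j+1}),q_{j+1})\le F(A(q_{j+1},q_j),q_j)<F(A(q_j,q_j),q_j)$$
for all $j$, which is impossible.

For the remaining assertions, assume that $m\ge\max\{k,2\}$ and that there is no cycle.

### Step 1: An integrability identity

For a measure $Q$ of mass at most one and $x\ne y$, put
$$K_Q(x,y)=\int\mathbf 1\{y\in B\}\,\psi'(Q(B))\,\Lambda_x(dB).$$
A ball containing $x$ and $y$ has radius at least $\|x-y\|/2$. Therefore
$$0\le K_Q(x,y)\le m\,(2/\|x-y\|)^s.\tag{6}$$
Write $K_Q(g,h)=\iint K_Q(x,y)g(x)h(y)\,dx\,dy$ and $\Omega_Q(g,h)=K_Q(g,h)-K_Q(h,g)$. For $q\in\mathcal P_c$ and bounded integrable $g,h$, the integral $K_q(g,h)$ converges absolutely, because $\psi'(u)\le Cu^{k-1}$. It equals the derivative of $\int\widetilde S_{q+th}\,g$ at $t=0$.

Call $h$ a *direction at $q$* if it is continuous, $\int h=0$, and $|h|\le Cq$ for some $C$. Put $I(h)=\int\widetilde S_q\,h$. We claim that any three directions with $I(h_3)\ne0$ satisfy
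$$I(h_3)\Omega_q(h_1,h_2)+I(h_1)\Omega_q(h_2,h_3)+I(h_2)\Omega_q(h_3,h_1)=0.\tag{7}$$

The left side is alternating and trilinear, so we may assume $I(h_1)=I(h_2)=0$ and $I(h_3)=1$. If (7) fails, then after exchanging $h_1$ and $h_2$ if necessary, $\bar b:=\Omega_q(h_2,h_1)/2>0$.

Let $e_t=h_1\cos t+h_2\sin t$ and $b(t)=K_q(\dot e_t,e_t)$. The mean of $b$ over a period is $\bar b$, so $\zeta(t)=\int_0^t(\bar b-b)$ is periodic. For small $\delta>0$,
$$q_t=q+\delta e_t+\delta^2\zeta(t)h_3$$
is a closed curve in $\mathcal P_c$. Since $I(\dot e_t)=0$, we have, uniformly in $t$,
$$\int\widetilde S_{q_t}\,\dot q_t=\delta^2\{\zeta'(t)+b(t)\}+O(\delta^3)=\delta^2\bar b+O(\delta^3).$$
Fix $\delta$ so that this is bounded below by a positive constant. Then
$$A(q_{t+v},q_t)-A(q_t,q_t)=v\int\widetilde S_{q_t}\,\dot q_t+O(v^2)>0$$
for all $t$ and all sufficiently small $v>0$. Taking $v=2\pi/J$ with $J$ large gives a cycle. This contradiction proves (7).

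### Step 2: Symmetry of the kernel

First, $K_Q(x,y)$ is jointly continuous in $(Q,x,y)$ for $x\ne y$, where $Q$ carries the vague topology. Indeed, for each $w$, all but countably many of the disjoint spheres $\partial\mathcal B(x+rw,r)$ are $Q$-null and miss $y$. The integrand converges for those $r$, and the argument for (6) supplies domination.

Fix distinct points $x,y,u,z$. Choose $b_x,b_y,b_u\in\mathcal P_c$ supported in disjoint closed balls around $x,y,u$ that exclude $z$. Let $q_0\in\mathcal P_c$ be positive on these three balls, and let $b_\rho\in\mathcal P_c$ be supported in $\mathcal B(z,\rho)$. For fixed $\lambda\in(0,1)$, apply (7) with
$$q=(1-\lambda)q_0+\lambda b_\rho,\qquad h_1=b_x-b_u,\quad h_2=b_y-b_u,\quad h_3=b_\rho-b_u.$$
As $\rho\to0$, the terms behave as follows.

- The three values of $\Omega_q$ stay bounded, by (6) and $\Omega_q(b_u,b_u)=0$.
- $I(h_1)$, $I(h_2)$ and $\int\widetilde S_q\,b_u$ stay bounded. Indeed, $q(B)\le C\min\{r^d,1\}$ uniformly over balls meeting the three fixed supports.
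- $I(h_3)\to\infty$. If $x'\in\mathcal B(z,\rho)$ and $r(1-\|w\|)\ge2\rho$, then $\mathcal B(x'+rw,r)\supset\mathcal B(z,\rho)$. Hence $\widetilde S_q(x')\ge\psi(\lambda)(2\rho)^{-s}\int(1-\|w\|)^s\omega(dw)$.

Thus $\Omega_q(h_1,h_2)\to0$. By continuity,
$$\Omega_Q(b_x,b_y)+\Omega_Q(b_y,b_u)+\Omega_Q(b_u,b_x)=0$$
for $Q=(1-\lambda)q_0+\lambda\delta_z$. As $\lambda$ and $q_0$ vary, these measures are vaguely dense among measures of mass at most one, so the identity holds for all such $Q$. Now shrink the three supports to their centers and then let $u\to\infty$. By (6), $K_Q(x,y)=K_Q(y,x)$.

Take $Q=\sum_{i=1}^{m-1}t_i\delta_{z_i}$ with small $t_i\ge0$, and compare the coefficients of $t_1\cdots t_{m-1}$. Since $\psi'$ has degree exactly $m-1$, we obtain
$$\Lambda_x\{B\ni x,y,z_1,\dots,z_{m-1}\}=\Lambda_y\{B\ni x,y,z_1,\dots,z_{m-1}\}\tag{8}$$
for all $x\ne y$ and all $z_i$, with repetitions allowed.

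### Step 3: Identification of the offset law

For $\omega=\delta_0$, take every $z_i=2y-x$. Then (8) reads $(2\|x-y\|)^{-s}=\|x-y\|^{-s}$, which is false. This proves the last assertion of the theorem.

Now let $m\ge d+2$, and let $\mathcal U$ be the set of balls with $x$ and $y$ in their interior. Both $\Lambda_x$ and $\Lambda_y$ are finite on $\mathcal U$, and neither charges balls with $x$ or $y$ on the boundary.

Let $e_0,\dots,e_d$ be the vertices of a regular simplex centered at zero. For $B\in\mathcal U$, define $\rho_i(B)=\sup\{t:x+te_i\in B\}$. Since $m-1\ge d+1$, equation (8) shows that the two measures agree on all sets $\{B\in\mathcal U:\rho_i(B)\ge t_i\text{ for all }i\}$. Their images under $(\rho_0,\dots,\rho_d)$ are therefore equal.

The boundary points $x+\rho_ie_i$ are affinely independent. To see this, note that $\sum\lambda_i\rho_ie_i=0$ forces $\lambda_i=t/\rho_i$ for a common $t$, and $\sum\lambda_i=0$ then forces $t=0$. So $B$ is their circumscribed ball, which is a continuous function of the $\rho_i$. It follows that $\Lambda_x=\Lambda_y$ on $\mathcal U$.

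Finally, take $x=0$ and $g\in C_c^\infty(\mathbb U)$. For small $y$, the function $(z,r)\mapsto\mathbf 1_{[1,2]}(r)g(z/r)$ vanishes outside $\mathcal U$. Hence
$$y\mapsto\int_1^2\!\!\int g(w+y/r)\,\omega(dw)\,r^{-s-1}dr$$
is constant near zero. Differentiation gives $\int\nabla g\,d\omega=0$. Thus $\omega$ has zero distributional gradient on the connected set $\mathbb U$, so it is uniform. This proves that (c) implies (a). ∎

## Appendix C. Proofs for the Off-Center Divergence

Let $\Pi(u)=\Pr\{\mathrm{Poisson}(u)\ge k\}$, which is the distribution function of $\mathrm{Gamma}(k,1)$. From now on, $\psi(u)=\Pi(mu)$ and $\Lambda^{(m)}=\kappa(m\bar c)^{-\gamma}\Lambda$.

The count $N_Y(B)$ is Poisson with mean $m\mu(B)$. By (4), (5) and the substitution $v=m\bar cr^d$,
$$S_{m,\mu}(x)=\int_{B\ni x}\psi(\mu(B))\,d\Lambda^{(m)}=\kappa\gamma\int_0^\infty\mathbb E_W\,\Pi(v\bar\mu)\,v^{-\gamma-1}dv.\tag{9}$$
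Here $\bar\mu$ is the mass of $\mathcal B(x+rW,r)$ divided by its volume $v/m$. The formula for negative Gamma moments gives
$$\kappa\gamma\int_0^\infty\Pi(vt)\,v^{-\gamma-1}dv=t^\gamma.\tag{10}$$
Let $\mathsf M\mu(x)$ be the supremum of the mean density over balls containing $x$. Equations (9) and (10) imply
$$S_{m,\mu}\le(\mathsf M\mu)^\gamma,\qquad S_{m,c\mu}=c^\gamma S_{cm,\mu}.\tag{11}$$

The operator $\mathsf M$ is bounded on $L^{1+\gamma}$ by the Hardy–Littlewood theorem [20]. By Hölder's inequality, densities in that space are admissible. If $\mu(\mathcal B(z,r))\le Cr^{d'}$ with $kd'>s$, then (9) is bounded in $x$, so $\mu$ is again admissible. In general, $\Pi(u)\asymp\min\{u^k,1\}$, so admissibility is equivalent to $\int\mu(B)^{k+1}d\Lambda<\infty$.

### C.1 Proof of Theorem 2

Fix a ball containing $N_B$ simulated points. The number of those points with at least $k$ *other* points in the ball is $N_B\mathbf 1\{N_B>k\}$. The number with at least $k$ *earlier* points in the ball is $(N_B-k)_+$. If $N_B\sim\mathrm{Poisson}(mu)$, then
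$$\mathbb E[N_B\mathbf 1\{N_B>k\}]=mu\,\psi(u),\qquad\mathbb E(N_B-k)_+=m\,\phi(u).$$
The second identity follows by differentiating in $u$. Equations (4) and (5) now give
$$\Psi_m(\mu)=\int\chi(\mu(B))\,d\Lambda^{(m)},\qquad\int S_{m,\mu}\,dP=\int P(B)\psi(\mu(B))\,d\Lambda^{(m)}.$$
In particular, $L_m(P,P)=-\int\phi(P(B))\,d\Lambda^{(m)}$. Lemma 1 yields
$$\Delta_m(P,\mu)=\int\beta(P(B),\mu(B))\,d\Lambda^{(m)}\tag{12}$$
and proves (i).

For (ii), clearly $L_m(P,P)<0$. As $c\to0$, we have $\Psi_m(cQ)=O(c^{k+1})$, while $\int S_{m,cQ}\,dP$ is at least a positive multiple of $c^k$. So the denominator is negative too. Part (i) then gives $D_{\gamma,m}\ge0$ and $D_{\gamma,m}(P\|P)=0$.

Suppose $D_{\gamma,m}(P\|Q)=0$. Choose $c_j\to c\in[0,\infty]$ with $\Delta_m(P,c_jQ)\to0$. Note that $\beta(u,v)\to\int_u^\infty(1-\psi)>0$ as $v\to\infty$. Fatou's lemma in (12) therefore shows that $c<\infty$ and $P(B)=cQ(B)$ for almost every ball. Thus $P=cQ$, and $c=1$. ∎

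### C.2 Proof of Corollary 1

The bound on $S_{m,\mu}$ is in (11). For fixed $v$ and $W$, we have $\bar\mu\to0$ as $\|x\|\to\infty$, so dominated convergence in (9) gives $S_{m,\mu}(x)\to0$. With $\mu^*=(1-\eta)G$,
$$L_m(P,\mu)-L_m(P,\mu^*)=\Delta_m(\mu^*,\mu)-\eta\int S_{m,\mu}\,dH+\eta\int S_{m,\mu^*}\,dH.$$
The last term is nonnegative, which proves the claim. ∎

### C.3 Proof of Theorem 3

Lebesgue's differentiation theorem and (9)–(10) give $S_{m,q}\to q^\gamma$ almost everywhere. By (11) and Hölder's inequality, $u(m):=\int S_{m,q}\,p$ is bounded on $(0,\infty)$ and tends to $\int pq^\gamma$.

Since $\phi(v)=v\int_0^1\psi(tv)\,dt$, we also have
$$\Psi_m(\mu)=\int S_{m,\mu}\,d\mu-\int_0^1t^\gamma\!\int S_{tm,\mu}\,d\mu\,dt.\tag{13}$$
Consequently,
$$\Psi_m(q)\to\frac\gamma{1+\gamma}\int q^{1+\gamma},\qquad L_m(p,p)\to-\frac1{1+\gamma}\int p^{1+\gamma}.$$
By scaling, $L_m(p,cq)=c^{1+\gamma}\Psi_{cm}(q)-c^\gamma u(cm)$. For $c\le\delta$, this is at least $-\delta^\gamma\sup u$. For $c\ge\delta$, the two coefficients converge uniformly, and the first has a positive limit. Letting $\delta\to0$, the infimum over $c$ converges to (2). Taking the ratio proves the theorem. ∎

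## Appendix D. Proof of Theorem 4

Write $S_{m,\xi}$ and $\Psi_m(\xi)$ for the quantities at $\mu_\xi$, and put $\mu^*=\mu_{\xi^*}$. We include $m=\infty$ by setting $S_{\infty,\xi}=\mu_\xi^\gamma$ and $\Psi_\infty(\xi)=\frac\gamma{1+\gamma}\int\mu_\xi^{1+\gamma}$. All derivatives are in $\xi$.

**Lemma 2.** *Uniformly in $m\in(0,\infty]$, $\xi\in\Xi$ and $|\alpha|\le3$,*
$$|\partial^\alpha S_{m,\xi}(x)|\le C(1+\|x\|)^{-d(\gamma-3a)},\qquad|\partial^\alpha\Psi_m(\xi)|\le C.$$
*Moreover, $\nabla S_{m,\xi^*}\to\nabla S_{\infty,\xi^*}$ almost everywhere on $\mathcal M$ as $m\to\infty$.*

*Proof.* On every ball containing $x$, the mean density satisfies $\bar\mu\le M:=C(1+\|x\|)^{-d}$. For radii below $(1+\|x\|)/4$, this follows from the tail bound. For larger radii, it follows from the bound on the total mass.

Jensen's inequality gives $|\partial^\alpha\bar\mu|\le C\bar\mu^{1-a}$. A ball with $\bar\mu=0$ has zero mass for all $\xi$ and can be ignored. Since $u^i|\Pi^{(i)}(u)|\le C\min\{u^k,1\}$ for $0\le i\le3$, the chain rule gives
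$$|\partial^\alpha\Pi(v\bar\mu)|\le C\bar\mu^{-3a}\min\{(v\bar\mu)^k,1\}\le Cv^{3a}\min\{(vM)^{k-3a},1\}.$$
Because $3a<\gamma<k$, the integral of the right side against $v^{-\gamma-1}dv$ is $CM^{\gamma-3a}$. This justifies differentiating (9) and proves the first bound for finite $m$. For $m=\infty$, use $|\partial^\alpha\mu_\xi^\gamma|\le C\mu_\xi^{\gamma-3a}$.

The bound on $\Psi_m$ follows from (13), since the derivatives of $\mu_\xi$ have the integrable envelope $C(1+\|x\|)^{-\tau(1-a)}$. The last assertion follows by dominated convergence in the differentiated form of (9), at common Lebesgue points of $\mu^*$ and $\nabla\mu_{\xi^*}$. ∎

By a subsequence argument, it suffices to treat constant $m_n=m_0$ and $m_n\to m_0=\infty$. Steps 1 and 2 also apply when $m_n\equiv\infty$.

**Step 1: The clean population loss.** Put $L_m^*(\xi)=L_m(\mu^*,\mu_\xi)$. Its unique minimizer is $\xi^*$, by identifiability and Theorem 2, or by Young's inequality when $m=\infty$. In particular,
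$$\nabla L_m^*(\xi^*)=0\qquad\text{for every }m.\tag{14}$$
The same argument at any interior $\xi$ gives $\nabla\Psi_m(\xi)=\int\nabla S_{m,\xi}\,\mu_\xi$. Differentiating this identity,
$$\mathcal J_m:=\nabla^2L_m^*(\xi^*)=\int\nabla S_{m,\xi^*}\,(\nabla\mu_{\xi^*})^\top dx.$$
For finite $m$, Fubini's theorem gives
$$\mathcal J_m=\int\psi'(\mu^*(B))\,\nabla\mu_{\xi^*}(B)\,\nabla\mu_{\xi^*}(B)^\top d\Lambda^{(m)}.$$
The components of $\nabla\mu_{\xi^*}$ are linearly independent: the $\theta$-derivatives are independent and integrate to zero, while the $c$-derivative integrates to one. A nonzero linear combination has nonzero integral over an open set of balls, and these balls have positive $\mu^*$-mass. Thus $\mathcal J_m$ is positive definite. By Lemma 2,
$$\mathcal J_m\to\mathcal J_\infty=\gamma\int_{\mathcal M}(\mu^*)^{\gamma-1}\nabla\mu_{\xi^*}(\nabla\mu_{\xi^*})^\top,$$
which is positive definite as well.

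**Step 2: The loss without simulation noise.** Let $\bar L_n(\xi)=\Psi_m(\xi)-n^{-1}\sum_iS_{m,\xi}(X_i)$. For fixed $\xi$ and $|\alpha|\le2$, Lemma 2 and Chebyshev's inequality give
$$\partial^\alpha(\bar L_n-L_m^*)(\xi)=O_P(n^{-1/2})+O(h_n).$$
These functions are uniformly Lipschitz, and $L_m^*\to L_{m_0}^*$ pointwise by Appendix C.3. So $\bar L_n\to L_{m_0}^*$ uniformly in probability. Also, $\nabla^2\bar L_n(\xi^*)\to\mathcal J_{m_0}$ in probability, and the third derivatives are bounded.

Hence, with probability tending to one, $\bar L_n$ is uniformly strongly convex on a fixed ball around $\xi^*$, and outside that ball it exceeds its minimum by a fixed amount. Its minimizer $\bar\xi_m$ is consistent, and on that event
$$C^{-1}\|\xi-\bar\xi_m\|^2\le\bar L_n(\xi)-\bar L_n(\bar\xi_m)\le C\|\xi-\bar\xi_m\|^2\qquad(\xi\in\Xi).\tag{15}$$
Taylor's formula and (14) give
$$\bar\xi_m-\xi^*=\{\mathcal J_{m_0}^{-1}+o_P(1)\}Z_m,\qquad Z_m=\frac1n\sum_i\nabla S_{m,\xi^*}(X_i)-\int\nabla S_{m,\xi^*}\,\mu^*,\tag{16}$$
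where $Z_m=O_P(n^{-1/2}+h_n)$.

Now suppose $m\to\infty$ and $h_n=o(n^{-1/2})$. The difference $Z_m-Z_\infty$ has mean $O(h_n)$. Its total variance is at most
$$\frac1n\left\{\int\|\nabla S_{m,\xi^*}-\nabla S_{\infty,\xi^*}\|^2\mu^*+Ch_n\right\}=o(1/n).$$
Therefore
$$\bar\xi_m-\xi^*=\mathcal J_\infty^{-1}Z_\infty+o_P(n^{-1/2}).\tag{17}$$

By (2), with probability tending to one, $\widehat\theta_\gamma$ is the first component of a minimizer $(\widehat\theta_\gamma,\widehat c)$ of the $m=\infty$ loss over $\Theta\times(0,\infty)$. Here
$$\widehat c=\frac{n^{-1}\sum_ip_{\widehat\theta_\gamma}(X_i)^\gamma}{\int p_{\widehat\theta_\gamma}^{1+\gamma}},$$
which is bounded above. With probability tending to one it is also bounded away from zero, since the minimum lies below a negative constant while $\bar L_n\ge-Cc^\gamma$. Apply (16) with $m\equiv\infty$ and a $c$-interval containing these bounds. Then $(\widehat\theta_\gamma,\widehat c)$ also has expansion (17), so it differs from $\bar\xi_m$ by $o_P(n^{-1/2})$.

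**Step 3: Simulation noise and acceptance.** Choose $b>2$ with $b\gamma<k$. Equations (9)–(10), with $b\gamma$ in place of $\gamma$, give $\mathbb E\widehat S(x;Y)^b\le C$ uniformly in $x$, $\xi$ and $m$. So the second term of (3) has bounded second moment given $X^n$.

The first term lies between $0$ and $m^{-1}\sum_j\widehat S(Y_j;Y_{-j})$. Mecke's formula [21] states that $\mathbb E\sum_jf(Y_j,Y_{-j})=m\int\mathbb Ef(x,Y)\,\mu(dx)$ for $f\ge0$. Together with the Cauchy–Schwarz and Hölder inequalities, it bounds the second moment of the first term by
$$\frac1m\int\mathbb E[(N+1)\widehat S(x;Y)^2]\,\mu_\xi(dx)\le C.$$
Here we used that every $L^p$ norm of $N+1$ with $p<\infty$ is $O(m)$ for $m\ge1$.

Condition on the data and the proposals. Each average in Algorithm 1 is within $CR^{-1/2}$ of $\bar L_n(\xi_t)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $T^{-2}$. Thus all $T$ medians satisfy it with probability at least $1-1/T$.

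By Assumption 2, the proposal nearest to $\bar\xi_m$ is at distance $O_P(T^{-1/(\ell+1)})$. Comparing every accepted proposal with this one and using (15), we obtain
$$\max_{t\text{ accepted}}\|\xi_t-\bar\xi_m\|^2=O_P\big(\epsilon+R^{-1/2}+T^{-2/(\ell+1)}\big).$$
Both assertions now follow from Step 2. ∎

## Appendix E. Proofs for the Gaussian Benchmark

### E.1 Proof of Proposition 1

Let $\varphi=p_1$, and let $\mathcal C_m(\sigma)$ be the population criterion. Rescaling the samples by $\sigma$ gives
$$\gamma\,\mathcal C_m(\sigma)=-\frac d{1+\gamma}\log\sigma-\log\int\varphi(\sigma x)\,u_m(x)\,dx+\text{const},\tag{18}$$
where $u_m(x)$ is any positive constant multiple of $\mathbb E\,\nu(x,0;Y^m)^{-s}$ with $Y_j\sim\varphi$.

Let $\bar\varphi_r(x)$ be the mean of $\varphi$ on $\mathcal B(x,r)$, and let $r(x,v)$ be the radius at which that ball has mass $v$. The mass $U$ of the $k$-NN ball has law $\mathrm{Beta}(k,m+1-k)$, and $(\bar c\nu^d)^{-\gamma}=U^{-\gamma}\bar\varphi_\nu(x)^\gamma$. We may therefore take
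$$u_m(x)=\mathbb E\,\bar\varphi_{r(x,V)}(x)^\gamma,\qquad V\sim\mathrm{Beta}(k-\gamma,m+1-k).$$
The variable $mV$ converges in law to $\mathrm{Gamma}(k-\gamma,1)$ and has bounded positive moments.

For fixed $x$, as $v\to0$ and $r\to0$,
$$r(x,v)\sim\left\{\frac{v}{\bar c\,\varphi(x)}\right\}^{1/d},\qquad\bar\varphi_r^\gamma=\varphi^\gamma\left\{1+\frac{\gamma r^2(\|x\|^2-d)}{2(d+2)}+o(r^2)\right\}.$$
To obtain domination, note that the symmetry of the ball gives $e^{-r^2/2}\le\bar\varphi_r/\varphi\le e^{r^2\|x\|^2/2}$. Since $\varphi$ is bounded,
$$|\bar\varphi_r^\gamma-\varphi^\gamma|\le C(1+\|x\|^2)\min\{r,1\}^2,\qquad\min\{r(x,v),1\}^d\le Cv/\varphi(x).$$
Thus $m^{2/d}(u_m-\varphi^\gamma)$ is dominated by $C(1+\|x\|^2)\varphi^{-2/d}$. It converges pointwise to a positive multiple of $(\|x\|^2-d)\varphi^{\gamma-2/d}$.

By (18),
$$\gamma\,\mathcal C_m'(1)=\frac{\int\{\|x\|^2-d/(1+\gamma)\}\,\varphi\,u_m}{\int\varphi\,u_m}.$$
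The numerator vanishes if $u_m$ is replaced by $\varphi^\gamma$. Since $d\ge3$, dominated convergence applies. With $b=1+\gamma-2/d$ and $Z\sim\mathcal N(0,I_d/b)$, it shows that $m^{2/d}\mathcal C_m'(1)$ tends to a positive multiple of
$$\mathbb E\left[\left(\|Z\|^2-\frac d{1+\gamma}\right)(\|Z\|^2-d)\right]=\frac{2(d+2)}{b^2(1+\gamma)}>0.$$
Finally, $u_m$ is uniformly bounded and tends to $\varphi^\gamma$, so $\mathcal C_m''$ is uniformly bounded on $[1/2,2]$. The claim follows. ∎

### E.2 Proof of Proposition 2

We use the concentration of distances in high dimension [22]. The squared distances within $X^n$, within $Y^m$, and between the samples are distributed as $2\chi_d^2$, $2\sigma^2\chi_d^2$ and $(1+\sigma^2)\chi_d^2$, respectively. For $0<\delta<1$, all of them are within a factor $1\pm\delta$ of their means, except with probability at most $2(n+m)^2e^{-d\delta^2/8}\to0$.

Each average in (1) lies between its smallest and largest terms. Therefore, uniformly in $\gamma$,
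$$\frac{2\widehat D_\gamma}d=\log\{(1+\sigma^2)d\}-\frac{\log(2d)}{1+\gamma}-\frac{\gamma\log(2\sigma^2d)}{1+\gamma}+o_P(1)=2f_\gamma(\sigma)+o_P(1).$$
The derivative of $f_\gamma$ has the sign of $\sigma^2-\gamma$.

Given the data, the acceptance probability at $\sigma$ therefore tends in probability to $\mathbf 1\{f_\gamma(\sigma)<e\}$, except at no more than two values of $\sigma$. Integrating over the prior and using bounded convergence gives the assertion about the posterior. ∎

### E.3 Proof of Proposition 3

Here $s=1$. Drop the common factor $\kappa(m\bar c)^{-\gamma}$ from (3), so that
$$\widehat S(x;Y)=1/\nu(x,W;Y)\le\sum_j1/g_W(Y_j-x).$$
For a unit vector $e$, the event $1/g_W(e)\ge t$ means that $W\in\mathcal B(te,1)$. The intersection of this ball with $\mathbb U$ consists of two equal caps, so the event has probability $\Pr(2|W_1|\ge t)$. Thus $1/g_W(z)$ has the law of $2|W_1|/\|z\|$.

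Put $a_d=2\mathbb E|W_1|$. Then $\Lambda\{B\ni x,y\}=a_d/\|x-y\|$. Moreover, $\mathbb EW_1^2=1/(d+2)$ and $\mathbb EW_1^4=3/\{(d+2)(d+4)\}$. Hölder's inequality then gives $\mathbb E(2W_1)^2\le3a_d^2$.

On $[0,1]$ we have $\psi'\ge me^{-m}$. By (12), the expected difference between the two averages is at least
$$\frac{me^{-m}}2\int\{p_1(B)-p_\sigma(B)\}^2d\Lambda=\frac{me^{-m}}2\,a_d\,\mathbb E\|Z\|^{-1}\left\{\frac1{\sqrt2}+\frac1{\sqrt{2\sigma^2}}-\frac2{\sqrt{1+\sigma^2}}\right\},$$
where $Z\sim\mathcal N(0,I_d)$. The last factor is positive by the strict convexity of $t^{-1/2}$, and $\mathbb E\|Z\|^{-1}\ge d^{-1/2}$. So the expected difference is at least $C^{-1}a_d/\sqrt d$.

Among balls of a given radius, the centered one has the largest Gaussian measure. Hence, for every $x$,
$$\mathbb E\|\sigma Z-x\|^{-2}\le\frac1{\sigma^2(d-2)}\le\frac3{\sigma^2d}.$$
Given $N$ and $X^n$, Minkowski's inequality bounds the $L^2$ norm of $\widehat L$ by $C(N+N^2/m)a_d/\sqrt d$. Thus $\mathbb E[\widehat L^2\mid X^n]\le Ca_d^2/d$, and likewise $\sup_x\mathbb E\widehat S(x;Y)\le Ca_d/\sqrt d$.

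Conditioning on $X^n$ now shows that the variance of the difference is at most $Ca_d^2d^{-1}(1/n+1/R)$. Chebyshev's inequality completes the proof. ∎
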